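# A 1/d barrier for the bias of affine equivariant scatter statistics, and the near optimality of projection based statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection based statistics have a finite bias as long as the median and the median absolute deviation of all projections do. This note asks how large that bias must be. Call a dataset of size $n$ in $\mathbf R^d$ regular if, in every projection, the shortest interval holding 90% of the points is at most a fixed large multiple of the shortest one holding 10%. Let $n\ge Cd$, and let a fraction $\epsilon$ of the points be replaced, where $2/d\le\epsilon\le1/3$. We show that every affine equivariant scatter statistic can be distorted by a factor of order $\epsilon d/\log(\epsilon d)$ at some regular dataset. A modified Maronna-Yohai statistic is distorted by at most a factor of order $\epsilon d$ at every regular dataset. The contamination compatible with a given large distortion on all regular data is therefore of order $1/d$. For fixed $\epsilon$, $n\ge Cd^3$ and regular data with tail index $\alpha$, we also find the exact order of the minimax bias, for location when $\alpha>0$ and for scatter when $\alpha>1$, $\alpha\ne2$. The Maronna-Yohai statistics attain these orders.

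AMS Classification: Primary 62F35; Secondary 62G35, 62H12.

**Key words:** Maximum bias, breakdown point, affine equivariance, projection pursuit, John ellipsoid, stable distribution.

## 1 Introduction

Let $X=\{X_1,\dots,X_n\}$ be a dataset in $\mathbf R^d$, $d\ge2$. Write $Z\sim_mX$ if $Z$ arises from $X$ by replacing at most $m$ points, and put $\epsilon=m/n$. Statistics are Borel functions of the data. A location statistic $T$ and a scatter statistic $V$ are *affine equivariant* if $T(AX+b)=AT(X)+b$ and $V(AX+b)=AV(X)A'$ for all nonsingular $A$ and all $b$.

For $a\ne0$ let $\mu_X(a)=\mathrm{Med}(a'X)$ and $\sigma_X(a)=\mathrm{MAD}_k(a'X)$. Here $\mathrm{MAD}_k$ averages the absolute deviations from the median that have ranks $k+\lfloor(n+1)/2\rfloor$ and $k+\lfloor(n+2)/2\rfloor$. Any $0\le k\le n/20$ may be used. The *maximum biases* of $T$ and $V$ are

$$B_m(T;X)=\sup_{Z\sim_mX}\ \sup_{a\ne0}\frac{|a'(T(Z)-T(X))|}{\sigma_X(a)},$$

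$$\Lambda_m(V;X)=\sup_{Z\sim_mX}\ \sup_{a\ne0}\ \max\Big\{\frac{a'V(Z)a}{a'V(X)a},\frac{a'V(X)a}{a'V(Z)a}\Big\}.$$

They are infinite if $T$, $V$ or $V^{-1}$ fails to exist at $X$ or at some $Z$. The breakdown point is the least $\epsilon$ at which the bias is infinite.

Monotone M-estimators of location and scatter break down by $\epsilon=1/(d+1)$ (Maronna (1976)). The statistics of Stahel (1981) and Donoho (1982) remove this dependence on $d$ by examining all projections. So do the Maronna-Yohai (M-Y) statistics (Maronna, Stahel and Yohai (1992), Tyler (1994)). The M-Y location minimizes the outlyingness

$$r(t;X)=\sup_{a\ne0}|a't-\mu_X(a)|/\sigma_X(a),$$

whose minimum we call $R(X)$. The M-Y scatter, with logarithmic discrepancy, minimizes $\sup_a|\log(\sigma_X^2(a)/a'Va)|$. We write this minimum as $\frac12\log D(X)$, so that $D(X)\ge1$ measures how far $\sigma_X^2$ is from a quadratic form. Ties are resolved by the centroid and by the largest determinant, respectively.

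Tyler (1994), Gather and Hilker (1997) and, for arbitrary datasets, Zuo (2000) related the breakdown points of these statistics to the uniform breakdown point of the Med and $\mathrm{MAD}_k$ over all projections. Their results show that bounded bias in all projections gives finite multivariate bias, but they do not give its size. Bounds free of $d$ are known at elliptical distributions (Maronna, Stahel and Yohai (1992), Adrover and Yohai (2002), Chen, Gao and Ren (2018)). They are also known when the quantiles of all projections are controlled by one quadratic form (Depersin and Lecué (2023)). Does robustness of the projections alone suffice?

To make the question precise, let $\ell_p(a'X)$ be the length of the shortest closed interval containing at least $pn$ points of $a'X$. Call $X$ *$K$-regular*, and write $X\in\mathcal R(K)$, if

$$0<\ell_{0.9}(a'X)\le K\,\ell_{0.1}(a'X)\qquad\text{for all }a\ne0.$$

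At such data the Med and $\mathrm{MAD}_k$ of every projection withstand $n/3$ replacements, with a bias that depends only on $K$ (Lemma 2.1). Fewer than $n/10$ points lie on any hyperplane, so the best breakdown point in Zuo (2000) exceeds $0.45$.

The answer is no, whichever affine equivariant statistic is used. We prove the following, where $K$ is a sufficiently large constant and $\epsilon\le1/3$.

(i) At an arbitrary dataset, a uniform bias $\beta$ of the logarithm of the projected scales gives a scatter bias of at most $2+2d(e^{10\beta}-1)$ for a suitable modification of the M-Y statistic (Theorem 2.1).

(ii) For $n\ge Cd$, the minimax scatter bias over $\mathcal R(K)$ lies between constant multiples of $M/\log(eM)$ and $M$, where $M=1+\epsilon d$. If we also require $D(X)\le\Delta$, with $\Delta$ above an absolute constant, the same holds with $M=\min\{\Delta,1+\epsilon d\}$ (Theorems 2.2 and 2.3).

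(iii) Let $\epsilon$ be fixed and $n\ge Cd^3$, and suppose that the projections also have tail index $\alpha$ down to frequencies of order $1/d$. The minimax location bias has order $d^{1/\alpha-1}$, $\log d$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The minimax scatter bias has order $d^{2/\alpha-1}$ for $1<\alpha<2$ and order $1$ for $\alpha>2$. The M-Y statistics attain these orders (Theorem 2.4).

The closest lower bounds are of a different kind. He and Simpson (1993) found a dimension dependent bias for locally linear estimators, which projection based statistics escape at elliptical models. Chen and Cherapanamjeri (2023) found a $1/(d+1)$ barrier for affine equivariant estimation of a mean. Their examples are built on the vertices of a simplex, where the projections themselves are degenerate. Iverson, Kamath, Mouzakis and Smith (2026) bound from below the sensitivity of accurate estimators of a normal mean to replaced observations. The bounds below concern all affine equivariant statistics at data with no degenerate projection.

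## 2 Main results

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

Let $s$ be a continuous univariate scale statistic, so that $s(uy+v)=|u|s(y)$, and put $s_X(a)=s(a'X)$. Suppose that $s_X(a)>0$ for all $a\ne0$. Let $D_s(X)$ be the least $D$ for which some matrix $V_0$ satisfies

$$s_X^2(a)/D\le a'V_0a\le s_X^2(a)\qquad\text{for all }a.$$

The minimum exists by compactness, and $D_s(X)=D(X)$ when $s=\mathrm{MAD}_k$. Define $V_s(X)$ as the maximizer of $\det V$ over the symmetric matrices with

$$\frac{s_X^2(a)}{2D_s(X)}\le a'Va\le s_X^2(a)\qquad\text{for all }a.\tag{1}$$

This set is nonempty, compact and convex, and $\log\det$ is strictly concave. Hence $V_s$ is well defined and affine equivariant. It combines the M-Y criterion with the extremal ellipsoid of John (1948). We first bound its bias.

**Theorem 2.1** *Let $X$ be an arbitrary dataset with $s_X(a)>0$ for $a\neq0$. Suppose that $|\log(s_Z(a)/s_X(a))|\le\beta$ for all $a\ne0$ and all $Z\sim_mX$. Then*

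$$\Lambda_m(V_s;X)\le\min\{2D_s(X)e^{6\beta},\ 2+2d(e^{10\beta}-1)\}.$$

PROOF: Put $V=V_s(X)$, $U=V_s(Z)$ and $D=D_s(X)$, and let $V_0$ attain $D$. The matrix $e^{-2\beta}V_0$ shows that $D_s(Z)\le e^{4\beta}D$. Hence

$$e^{-6\beta}s_X^2(a)/(2D)\le a'Ua\le e^{2\beta}s_X^2(a).$$

Comparison with (1) gives the first bound.

Let $x=e^{-8\beta}$ and $W=e^{-10\beta}U+(1-x)V_0$. Then $a'Wa\le s_X^2(a)$, and

$$a'Wa\ge(x^2+2-2x)\,s_X^2(a)/(2D)\ge s_X^2(a)/(2D).$$

Thus $W$ satisfies (1). The derivative of $\log\det$ at $V$ in the direction $W-V$ is not positive, so $\mathrm{tr}(V^{-1}W)\le d$. Therefore $\mathrm{tr}(V^{-1}U)\le de^{10\beta}$.

The same argument applies with $X$ and $Z$ interchanged. The eigenvalues $\lambda_i$ of $V^{-1}U$ consequently satisfy

$$\sum_i(\lambda_i+\lambda_i^{-1}-2)\le2d(e^{10\beta}-1).\tag{2}$$

Every term is nonnegative, and the second bound follows. □

**Remark 2.1** By (2), $V_s$ is continuous, and its breakdown point is at least the uniform breakdown point of $s$. The trace term in the bias of Tyler (1994) and Zuo (2000) is always at least $2d$. For $V_s$ it is at most $2de^{10\beta}$. □

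To make $\beta$ proportional to $\epsilon$, we take from now on

$$s(y)=\exp\Big(20\int_{0.5}^{0.55}\log\ell_p(y)\,dp\Big).$$

**Lemma 2.1** *Let $X\in\mathcal R(K)$, $0\le m\le n/3$ and $Z\sim_mX$. For all $a\ne0$,*

$$\tfrac12\ell_{0.1}(a'X)\le\sigma_Z(a)\le\ell_{0.9}(a'X),\qquad|\mu_Z(a)-\mu_X(a)|\le\ell_{0.9}(a'X),$$

*and $|\log(s_Z(a)/s_X(a))|\le20\epsilon\log K$. In particular, $\sigma_Z(a)/\sigma_X(a)$ lies between $1/(2K)$ and $2K$.*

PROOF: The interval $\mu_Z(a)\pm\sigma_Z(a)$ contains at least $n/2$ points of $a'Z$, hence at least $n/6$ points of $a'X$. An interval containing $0.9n$ points of $a'X$ contains more than $n/2+k$ points of $a'Z$. It therefore contains $\mu_Z(a)$, and its length is at least $\sigma_Z(a)$. This proves the assertions on $\mu$ and $\sigma$.

Put $\varphi(p)=\log\ell_p(a'X)$. Then $\varphi(p-\epsilon)\le\log\ell_p(a'Z)\le\varphi(p+\epsilon)$. Also

$$\int_{0.5}^{0.55}(\varphi(p+\epsilon)-\varphi(p))\,dp=\int_0^\epsilon(\varphi(0.55+u)-\varphi(0.5+u))\,du\le\epsilon\log K,$$

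because all arguments lie in $[0.1,0.9]$. The shift by $-\epsilon$ is treated in the same way. □

For $\alpha>0$, let $\mathcal R_\alpha(K)$ consist of those $X\in\mathcal R(K)$ for which

$$\frac1n\#\{j:|a'X_j-\mu_X(a)|>t\sigma_X(a)\}\le Kt^{-\alpha}+\frac1{20d}\qquad(a\ne0,\ t>0).$$

Our regular datasets will be random samples. Fix $\alpha$ and functions $\nu(a)\in\mathbf R$ and $\tau(a)>0$. For $A\ge1$, say that the distribution of $Y$ has *type* $(A,\eta,\kappa)$ if

$$P(a'Y\in J)\le\eta,\qquad P(|a'Y-\nu(a)|>t\tau(a))\le At^{-\alpha}+\kappa$$

for all $a\ne0$, all $t>0$ and all intervals $J$ of length $\tau(a)/A$. The type of a dataset is that of its empirical distribution.

**Lemma 2.2** *(a) Let $X$ be a sample of size $n\ge Cd$ from a distribution of type $(A,0.02,0)$. With probability at least $0.99$ it has type $(A,0.03,\kappa)$, where $\kappa\le0.01$. If $n\ge Cd^3$, one may take $\kappa\le1/(100d)$.*

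*(b) Let $X$ have type $(A,0.05,\kappa)$ with $\kappa\le0.05$. Then $X\in\mathcal R(K)$ and $\tau/K\le\sigma_X\le K\tau$. If $\kappa\le1/(20d)$, then $X\in\mathcal R_\alpha(K)$. Here $K$ depends only on $A$ and $\alpha$, and only on $A$ when $1\le\alpha\le2$.*

PROOF: (a) Halfspaces have Vapnik-Chervonenkis dimension $d+1$. The expected supremum, over halfspaces, of the difference between empirical and true probabilities is therefore at most $C\sqrt{d/n}$ (Vershynin (2018), Theorem 8.3.23). Apply Markov's inequality.

(b) We have $\ell_{0.1}(a'X)\ge\tau(a)/A$. With $t_0=(20A)^{1/\alpha}$, the interval $\nu(a)\pm t_0\tau(a)$ contains at least $0.9n$ points, and so it contains $\mu_X(a)$. This gives regularity, and Lemma 2.1 gives $\tau/(2A)\le\sigma_X\le2t_0\tau$.

For $t\ge4At_0$, the inequality $|a'X_j-\mu_X(a)|>t\sigma_X(a)$ implies $|a'X_j-\nu(a)|>t\tau(a)/(4A)$. For smaller $t$ the tail condition is trivial once $K\ge(4At_0)^\alpha$. □

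The lower bound for scatter has two steps. First, every equivariant statistic is very sensitive to one point in a sample of barely more than $d$ normal vectors. Second, such a sample can be hidden in a regular dataset so that each of its points affects few observations.

**Lemma 2.3** *There is a constant $C_1\ge7$ with the following property. Let $L\ge1$, $1\le h\le d/(C_1L)$ and $N=d+h$. Let $G$ be an $N\times d$ matrix of independent standard normal variables. Obtain $\tilde G$ by replacing row $I$ with an independent copy, where $I$ is uniform on $\{1,\dots,N\}$ and independent of everything else.*

*Let $W(G)$ be a positive definite Borel function of $G$ with $W(GA')=AW(G)A'$ for all nonsingular $A$. Then, with probability at least $1/20$, the ratio of the largest to the smallest eigenvalue of $W(\tilde G)^{-1}W(G)$ is at least $L^2$.*

PROOF: Let $g_1',\dots,g_N'$ be the rows of $G$. Put $g=g_I$, $S=G'G$ and $W=W(G)$. Let $\lambda$ be the $\lceil d/2\rceil$th largest eigenvalue of $S^{-1}W$. Let $E_+(G)$ and $E_-(G)$ be spanned by the eigenvectors with eigenvalues $\ge\lambda$ and $\le\lambda$, respectively. Both spaces have dimension at least $d/2$, and $E_\pm(GA')=(A')^{-1}E_\pm(G)$. A tilde denotes the corresponding object for $\tilde G$. Consider the events

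$$\Omega_1:\quad\text{some }b\in E_+(G)\text{ has }b'Sb=1\text{ and }|b'g|\ge1/2,$$

$$\Omega_2:\quad\text{some }a\in E_-(\tilde G)\text{ has }a'\tilde Sa=1\text{ and }|a'g|\ge4\sqrt L.$$

Define $\tilde\Omega_1$ and $\tilde\Omega_2$ by interchanging $G$ and $\tilde G$.

*Probability of $\Omega_1$.* Let $\pi_i=\max\{(b'g_i)^2:b\in E_+(G),\ b'Sb=1\}$. Then $\pi_i\le1$. Expansion in an $S$-orthonormal basis of $E_+(G)$ gives

$$\sum_i\pi_i=\dim E_+(G)\ge d/2\ge7N/16.$$

At least a quarter of the $\pi_i$ are therefore at least $1/4$, so $P(\Omega_1)\ge1/4$. Given $I$ and the other rows, $G$ and $\tilde G$ are independent and identically distributed. By Jensen's inequality, $P(\Omega_1\cap\tilde\Omega_1)\ge1/16$.

*Probability of $\Omega_2$.* Write $\tilde G=U\tilde S^{1/2}$. Then $U$, $\tilde S$ and $g$ are independent, and $E_-(\tilde G)=\tilde S^{-1/2}E_-(U)$. Let $H$ be the largest value of $(a'g)^2$ over $a\in E_-(\tilde G)$ with $a'\tilde Sa=1$. It equals the squared length of the orthogonal projection of $z=\tilde S^{-1/2}g$ onto $E_-(U)$.

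The vector $z$ is independent of $U$ and has a rotation invariant law. Its squared length $g'\tilde S^{-1}g$ is distributed as $\chi^2_d/\chi^2_{h+1}$, with independent numerator and denominator (Muirhead (1982), Theorem 3.2.12). Given $U$, the variable $H$ is thus distributed as $\chi^2_l/\chi^2_{h+1}$, where $l=\dim E_-(U)\ge d/2$. Hence $H\ge cd/h\ge cC_1L$ with probability at least $0.995$. For large $C_1$ this gives $P(\Omega_2)\ge0.995$.

All four events therefore occur with probability at least $1/16-1/100>1/20$.

*Conclusion.* On $\Omega_1\cap\Omega_2$, put $S_0=S-gg'$. This matrix is nonnegative definite and is dominated by both $S$ and $\tilde S$. So $|a'S_0b|\le1$, and

$$|a'Sb|\ge|a'g|\,|b'g|-1\ge2\sqrt L-1\ge\sqrt L.$$

Since $b\in E_+(G)$, expansion in eigenvectors gives $a'Wa\ge\lambda(a'Sb)^2\ge\lambda L$. Since $a\in E_-(\tilde G)$, we have $a'\tilde Wa\le\tilde\lambda$. Thus $\tilde W^{-1}W$ has an eigenvalue of at least $L\lambda/\tilde\lambda$. On $\tilde\Omega_1\cap\tilde\Omega_2$ it has, by symmetry, an eigenvalue of at most $\lambda/(L\tilde\lambda)$. □

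**Theorem 2.2** *There are absolute constants $K_0,C_0,c_0>0$ such that the following holds. Let $1<\alpha<2$, $n\ge C_0d$, $1\le m\le n$ and*

$$1\le L\le c_0(\alpha-1)(\epsilon d)^{2/\alpha-1}.$$

*For every affine equivariant scatter statistic $V$ there is a dataset $X\in\mathcal R(K_0)$ with*

$$D(X)\le C_0L/(\alpha-1)\qquad\text{and}\qquad\Lambda_m(V;X)\ge L.$$

*If $n\ge C_0d^3$, then $X$ can be chosen in $\mathcal R_\alpha(K_0)$.*

PROOF: Put $h=\lfloor d/(C_1L)\rfloor$, $N=d+h$ and $\theta=\epsilon/100$. Since $L\le c_0d$, we have $h\ge1$ for small $c_0$, and then $N/h\le4C_1L$. Take $G$, $\tilde G$ and $I$ as in Lemma 2.3.

Independently, let $\Xi$ be the $n\times N$ matrix with entries $\delta_{ji}\zeta_{ji}$, all factors being independent. Each $\delta_{ji}$ is Bernoulli with mean $\theta$. Each $\zeta_{ji}$ is a copy of the symmetric stable variable $\zeta$ with characteristic function $e^{-|u|^\alpha}$. Let $X$ and $Z$ consist of the rows of $\Xi G$ and $\Xi\tilde G$.

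*Step 1: few points differ.* The datasets differ only in rows $j$ with $\delta_{jI}=1$. The expected number of these is $m/100$. So $Z\sim_mX$ with probability at least $0.99$.

*Step 2: the range of $G$ contains no very concentrated vector.* We use the $M^*$ estimate (Pajor and Tomczak-Jaegermann (1986); Vershynin (2018), Theorem 9.4.2). If $F$ is a uniformly distributed subspace of codimension $h$ in $\mathbf R^N$, $\mathcal B$ is a bounded set and $\gamma$ is a standard normal vector, then

$$\mathbb E\,\mathrm{diam}(\mathcal B\cap F)\le Ch^{-1/2}\,\mathbb E\sup_{x\in\mathcal B}\gamma'x.$$

Take for $F$ the range of $G$ and for $\mathcal B$ the unit ball of $\|\cdot\|_\alpha$. With $q=\alpha/(\alpha-1)$, the last expectation is $\mathbb E\|\gamma\|_q\le\sqrt q\,N^{1/q}$. By Markov's inequality, with probability at least $0.99$,

$$\|Ga\|_2\le C\sqrt{q/h}\;N^{1-1/\alpha}\|Ga\|_\alpha\qquad\text{for all }a.\tag{3}$$

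*Step 3: $X$ is regular.* Condition on a matrix $G$ of full rank satisfying (3). The points $X_j$ are then independent and identically distributed. For $a\ne0$ put $f=Ga$, $\nu(a)=0$ and $\tau(a)=\theta^{1/\alpha}\|f\|_\alpha$. By stability, $a'X_1/\tau(a)$ is distributed as $\Gamma^{1/\alpha}\zeta$, where

$$\Gamma=\frac{\sum_i\delta_{1i}|f_i|^\alpha}{\theta\|f\|_\alpha^\alpha}$$

is independent of $\zeta$ and has mean $1$.

Let $p=2/\alpha\in(1,2)$. For independent centered variables, $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ (von Bahr and Esseen (1965)). Since $\mathbb E|\delta_{1i}-\theta|^p\le2\theta$, inequality (3) gives

$$\mathbb E|\Gamma-1|^p\le4\theta^{1-p}\frac{\|f\|_2^2}{\|f\|_\alpha^2}\le Cq\,\frac Nh\,(\theta N)^{1-p}\le\frac{CL}{\alpha-1}(\epsilon d)^{1-p}\le Cc_0.$$

For small $c_0$ it follows that $P(\Gamma<1/2)\le0.01$. The density of $\zeta$ is at most $1/\pi$. So $\Gamma^{1/\alpha}\zeta$ falls in a given interval of length $1/100$ with probability at most $0.02$.

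Its characteristic function $\psi$ satisfies $1-\psi(u)\le|u|^\alpha\,\mathbb E\Gamma=|u|^\alpha$. The truncation inequality yields

$$P(|\Gamma^{1/\alpha}\zeta|>t)\le\frac t2\int_{-2/t}^{2/t}(1-\psi(u))\,du\le4t^{-\alpha}.$$

Thus $X_1$ has type $(100,0.02,0)$. By Lemma 2.2, with conditional probability at least $0.99$, we have $X\in\mathcal R(K_0)$ and $\tau/K_0\le\sigma_X\le K_0\tau$. On the same event $X\in\mathcal R_\alpha(K_0)$ if $n\ge C_0d^3$.

Hölder's inequality gives $\|Ga\|_\alpha\le N^{1/\alpha-1/2}\|Ga\|_2$. Together with (3), this compares $\sigma_X^2$ with the quadratic form $\|Ga\|_2^2$ and shows that

$$D(X)\le CqN/h\le C_0L/(\alpha-1).$$

*Step 4: $V$ moves.* Condition on $\Xi$. Put $W(G)=V(\Xi G)$ where this matrix exists and is positive definite, and $W(G)=G'G$ otherwise. Then Lemma 2.3 applies to $W$, so its event has probability at least $0.05$. The exceptional events of Steps 1 to 3 have total probability at most $0.03$.

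Choose an outcome in the first event and outside the others. Either $V$ is undefined or singular at $X$ or $Z$, or the extreme eigenvalues of $V(Z)^{-1}V(X)$ have ratio at least $L^2$. In both cases $\Lambda_m(V;X)\ge L$. □

**Remark 2.2** (i) The proof distorts the shape of $V$, so no scalar normalization can repair it. The contamination is not gross, since $Z$ and $X$ have the same distribution. (ii) The dataset need not be in general position. If $V$ is continuous, a small perturbation puts it in general position and changes only the constants. (iii) Equivariance cannot simply be dropped. The diagonal matrix of the coordinatewise squared MADs has bias at most $4K^2$ on $\mathcal R(K)$ for $m\le n/3$. (iv) The use of stable variables to represent $\|\cdot\|_\alpha$ goes back to Bretagnolle, Dacunha-Castelle and Krivine (1966). Sparse stable matrices were used for dimension reduction by Li (2007). □

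We now combine the two bounds. Infima over $V$ and $T$ are taken over all affine equivariant statistics.

**Theorem 2.3** *Let $K\ge K_0$, $K_0\le\Delta\le\infty$, $n\ge C_0d$ and $1\le m\le n/3$, where $K_0$ and $C_0$ are sufficiently large absolute constants. Put $M=\min\{\Delta,1+\epsilon d\}$ and*

$$\Lambda^*=\inf_V\ \sup\{\Lambda_m(V;X):X\in\mathcal R(K),\ D(X)\le\Delta\}.$$

*Then*

$$\frac{cM}{\log(eM)}\le\Lambda^*\le C_KM,$$

*where $C_K$ depends only on $K$. The statistic $V_s$ satisfies the upper bound.*

*If $\Delta\le(\epsilon d)^{1-\eta}$ for some $0<\eta<1$, then $c\eta\Delta\le\Lambda^*\le C_K\Delta$. In this case the M-Y scatter statistic also satisfies the upper bound.*

PROOF: At $K$-regular data, $1/K\le s_X/\sigma_X\le2K$, so $D_s(X)\le4K^4D(X)$. Theorem 2.1 with $\beta=20\epsilon\log K$ now gives $\Lambda_m(V_s;X)\le C_KM$.

For the M-Y statistic, $a'V(X)a/\sigma_X^2(a)$ lies between $D(X)^{-1/2}$ and $D(X)^{1/2}$. Lemma 2.1 gives $D(Z)\le(2K)^4D(X)$ for $Z\sim_mX$. Hence

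$$\Lambda_m(V;X)\le(2K)^4D(X).\tag{4}$$

The class is nonempty, by Lemma 2.2 applied to a standard normal sample with $\tau(a)=\|a\|_2$. So $\Lambda^*\ge1$, and we may assume that $M$ is large. Take $\alpha=1+1/\log M$. Since $2/\alpha-1\ge1-2/\log M$ and $\epsilon d\ge M/2$, we have

$$(\epsilon d)^{2/\alpha-1}\ge M/(2e^2).$$

Theorem 2.2 therefore applies with $L=cM/\log M$. For small $c$, its dataset has $D(X)\le M\le\Delta$.

For the last assertion take $\alpha=2/(2-\eta)$, so that $2/\alpha-1=1-\eta$ and $\alpha-1\ge\eta/2$. Apply Theorem 2.2 with $L=c\eta\Delta$. If this $L$ is below $1$, there is nothing to prove. □

**Remark 2.3** Take $\Delta=\infty$, and fix a tolerance $L\ge4$. Under the conditions of the theorem, $V_s$ has bias at most $L$ throughout $\mathcal R(K)$ when $\epsilon\le c_KL/d$. No affine equivariant statistic has this property when $\epsilon\ge C(L\log L)/d$. Thus the breakdown point at a fixed finite tolerance, in the sense of the $\delta$-breakdown point discussed by Chen, Gao and Ren (2018), is at best of order $1/d$ on regular data.

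For example, let $n=\lceil C_0d\rceil$. A fixed number $m\ge2$ of replaced points then distorts every such statistic by a factor of at least $cm/\log m$ at some regular dataset. Meanwhile the scale $s$ of every projection changes by a factor $1+O(m/d)$. □

The last theorem shows how the tails determine the dependence on $d$, and it includes location. Put

$$\rho_\alpha(d)=\begin{cases}d^{1/\alpha-1},&0<\alpha<1,\\ \log d,&\alpha=1,\\ 1,&\alpha>1.\end{cases}$$

**Theorem 2.4** *For each $\alpha>0$ there is $K_\alpha$ such that the following holds. Let $K\ge K_\alpha$, $n\ge C_0d^3$ and $0<\epsilon_0\le\epsilon\le1/3$. Then*

$$\inf_T\sup_{X\in\mathcal R_\alpha(K)}B_m(T;X)\asymp\rho_\alpha(d),$$

$$\inf_V\sup_{X\in\mathcal R_\alpha(K)}\Lambda_m(V;X)\asymp\begin{cases}d^{2/\alpha-1},&1<\alpha<2,\\ 1,&\alpha>2.\end{cases}$$

*The implied constants depend only on $\alpha$, $K$ and $\epsilon_0$. The M-Y statistics attain these orders.*

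PROOF: In this proof constants may depend on $\alpha$ and $K$.

*Part (A): upper bounds.* Let $T$ be the M-Y location, $X\in\mathcal R(K)$ and $Z\sim_mX$. By Lemma 2.1,

$$r(T(Z);Z)\le r(T(X);Z)\le2K(R(X)+2K).$$

Hence $B_m(T;X)\le8K^2(R(X)+2K)$. In view of this and (4), it suffices to bound $R(X)$ and $D(X)$ on $\mathcal R_\alpha(K)$.

We use the weights of a Huber type M-estimator (Maronna (1976)), computed from $x_j=(1,X_j')'$ as in Kent and Tyler (1991). For positive definite $Q$ define

$$w_j(Q)=\min\Big\{1,\frac{4(d+1)}{x_j'Q^{-1}x_j}\Big\},\qquad\Phi(Q)=\frac1n\sum_jw_j(Q)x_jx_j'.$$

The map $\Phi$ preserves the order of matrices. Starting from $Q_0=n^{-1}\sum x_jx_j'$, the iterates $Q_{i+1}=\Phi(Q_i)$ therefore decrease. Thus

$$\frac1n\sum_j\min\{x_j'Q_i^{-1}x_j,\ 4(d+1)\}=\mathrm{tr}(Q_i^{-1}Q_{i+1})\le d+1,$$

so at least $3n/4$ of the weights equal $1$. By regularity, any $3n/4$ of the $x_j$ span $\mathbf R^{d+1}$. The iterates consequently converge to a positive definite fixed point, whose weights $w_j$ have the same property.

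For an affine function $f$, write $Q(f)=n^{-1}\sum w_jf(X_j)^2$. The Cauchy-Schwarz inequality gives

$$w_jf(X_j)^2\le u^2,\qquad\text{where }u^2=4(d+1)Q(f)\le8d\,Q(f).$$

Take $f(x)=(a'x-\mu_X(a))/\sigma_X(a)$. Then

$$Q(f)\le\frac1n\sum_j\min\{f(X_j)^2,u^2\}\le\int_0^u2t\min\{1,Kt^{-\alpha}\}\,dt+\frac{u^2}{20d}.$$

The last term is at most $0.4\,Q(f)$. For $\alpha>2$ we obtain $Q(f)\le C$. For $\alpha<2$ we obtain $Q(f)\le Cu^{2-\alpha}$, whence

$$u\le Cd^{1/\alpha},\qquad Q(f)\le Cd^{2/\alpha-1}.$$

For any real $y$, at least $0.65n$ points have both $w_j=1$ and $|a'X_j-y|\ge\ell_{0.1}(a'X)/2$. So the quadratic form

$$a\mapsto\min_y\frac1n\sum_jw_j(a'X_j-y)^2$$

lies between $c\sigma_X^2(a)$ and $Q(f)\sigma_X^2(a)$. This proves $D(X)\le Cd^{2/\alpha-1}$ for $\alpha<2$, and $D(X)\le C$ for $\alpha>2$.

To bound $R(X)$ we may assume $\alpha<2$, because the classes decrease as $\alpha$ grows. Let $\bar X$ be the mean of the $X_j$ with weights $w_j$. Since $w_j|f(X_j)|\le\min\{|f(X_j)|,u\}$,

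$$|f(\bar X)|\le\frac43\Big(\int_0^u\min\{1,Kt^{-\alpha}\}\,dt+\frac u{20d}\Big)\le C\rho_\alpha(d).$$

Hence $R(X)\le C\rho_\alpha(d)$.

*Part (B): lower bounds.* For scatter they follow from Theorem 2.2 and $\Lambda_m\ge1$. The classes are nonempty, by Lemma 2.2 applied to a normal sample.

For location we first construct a distribution of type $(A,0.02,0)$, with $A$ depending only on $\alpha$. For $\alpha\le1$ it will also satisfy

$$\text{for every }t\in\mathbf R^d\text{ there is }b\ne0\text{ with }|b't-\nu(b)|\ge c\rho_\alpha(d)\,\tau(b).\tag{5}$$

If $\alpha>1$, take the standard normal distribution, with $\nu=0$ and $\tau(a)=\|a\|_2$.

If $\alpha=1$, let $Y$ have independent totally skewed stable coordinates, with characteristic function $\exp(-|u|-\frac{2i}\pi u\log|u|)$. Put

$$\tau(a)=\|a\|_1,\qquad\nu(a)=\frac2\pi\sum_ia_i\log(\|a\|_1/|a_i|).$$

Up to a constant factor, $\nu$ is the quasi-linear functional of Ribe (1979). The variable $(a'Y-\nu(a))/\tau(a)$ is standard $1$-stable with skewness $\sum a_i/\|a\|_1\in[-1,1]$. These laws have densities at most $1/\pi$. Their tails are at most $C/t$, by symmetrization, since their medians are uniformly bounded. At the coordinate vectors $e_i$ we have $(\nu,\tau)=(0,1)$. At their average we have $(\nu,\tau)=(\frac2\pi\log d,1)$. One of these $d+1$ vectors gives (5).

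If $\alpha<1$, let $\zeta_0,\dots,\zeta_d$ be independent standard symmetric $\alpha$-stable variables, and put $\bar\zeta=(d+1)^{-1/\alpha}\sum\zeta_i$. Choose $\omega=\omega(\alpha)>0$ so that the event $\omega\le|\bar\zeta|\le1/\omega$ has probability at least $0.99$. Let $Y=(\zeta_1,\dots,\zeta_d)'/\sum_{i=0}^d\zeta_i$, conditioned on this event. With $a_0=0$, we have for every real $y$

$$a'Y-y=\tau(a,y)\,\zeta^*/\bar\zeta,\qquad\text{where }\tau(a,y)^\alpha=\frac1{d+1}\sum_{i=0}^d|a_i-y|^\alpha.$$

Before conditioning, $\zeta^*$ is standard symmetric $\alpha$-stable. Let $\tau(a)=\min_y\tau(a,y)$, attained at $y=\nu(a)$. Taking $y$ to be the midpoint of $J$, and then $y=\nu(a)$, verifies the two conditions of type $(A,0.02,0)$ for large $A$.

Here $\nu(e_i)=0$ and $\nu(\mathbf 1)=1$, where $\mathbf 1=\sum e_i$. At each of these $d+1$ vectors, $\tau=(d+1)^{-1/\alpha}$. One of $|t_1|,\dots,|t_d|,|\mathbf 1't-1|$ is at least $1/(d+1)$, which gives (5).

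In each case, Lemma 2.2 provides a dataset $X$ of type $(A,0.03,\kappa)$ with $\kappa\le1/(100d)$. Let $T$ be affine equivariant. We may assume that it exists at all datasets used below. For $\alpha>1$ put $f\equiv1$. Otherwise put $f(x)=(b'x-\nu(b))/\tau(b)$, with $b$ given by (5) for $t=T(X)$. Thus $|f(T(X))|\ge c\rho_\alpha(d)$.

Define the norm $\|v\|_*=\sup_{a\ne0}|a'v|/\tau(a)$, and choose $v$ with $\|v\|_*=1$. Put

$$t_1=(100A)^{1/\alpha},\qquad\theta=1/(4At_1),\qquad\phi(x)=x+\theta f(x)v.$$

The affine map $\phi$ is nonsingular because $\theta<1$.

Consider any dataset obtained by applying $\phi$ to some of the points of $X$. At most $0.02n$ points have $|f(X_j)|>t_1$. Each of the others moves by at most $\tau(a)/(4A)$ in the projection $a$. So an interval of length $\tau(a)/(2A)$ contains at most $0.05n$ of the new projected points. Moreover, a new projected point can be farther than $t\tau(a)$ from $\nu(a)$ only if

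$$|a'X_j-\nu(a)|>t\tau(a)/2\quad\text{or}\quad|f(X_j)|>t/2.$$

Every such dataset therefore has type $(2^{1+\alpha}A,0.05,2\kappa)$. By Lemma 2.2 it lies in $\mathcal R_\alpha(K_\alpha)$, and its projected MADs are at most $K_\alpha\tau$.

Now pass from $X$ to $\phi(X)$ in at most $2/\epsilon$ steps, transforming at most $m$ points at each step. By equivariance,

$$\|T(\phi(X))-T(X)\|_*=\theta|f(T(X))|\ge c\rho_\alpha(d).$$

Some step moves $T$ by at least $c\epsilon\rho_\alpha(d)$ in this norm. At the dataset preceding that step, $B_m\ge c\epsilon\rho_\alpha(d)$. □

**Remark 2.4** Two gaps remain. First, we do not know whether the logarithm in Theorem 2.3 can be removed. In the setting of Theorem 2.4 with $\alpha\le1$, Theorems 2.1 and 2.2 accordingly place the minimax scatter bias only between the orders $d/\log d$ and $d$. Second, the exact order for scatter at $\alpha=2$ is not determined here. □
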